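\documentclass[12pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,dsfont}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathds{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}

\title[A convolution theorem for the Hellinger loss]
{A convolution theorem for the Hellinger loss of estimators of a monotone density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hellinger distance, convolution theorem, fluctuations of the loss,
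Grenander estimator.}

\begin{document}
\begin{abstract}
Lopuha\"a and Musta proved that the Hellinger loss of the Grenander estimator has normal
fluctuations of order $n^{-1/2}$. We show that, locally uniformly, no rate optimal
estimator has smaller ones. Under a prior that shrinks to a positive $C^1$ density with
negative derivative, let an estimator have loss at most $Kn^{-1/3}$ with probability
tending to one. Then every limit law of $\sqrt n$ times its centered loss has a normal
convolution factor, even if the centering depends on the unknown density. We also find the
price of smaller fluctuations. Over non-increasing densities on $[0,1]$ with values in
$[1/B,B]$, $B\geq3$, the least maximal variance of the loss among estimators with maximal
risk at most $r$ is of exact order $n^{-2}r^{-3}$, for $r$ between a multiple of $n^{-1/3}$
and a small constant.
\end{abstract}
\maketitle

\section{Introduction}
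\label{sec:introduction}
The standard estimator of a non-increasing density is the slope $\hat\lambda_n$ of the
least concave majorant of the empirical distribution function, proposed
in~\cite{grenander}. Its pointwise limit law was found in~\cite{rao}, and its global rate
$n^{-1/3}$ is minimax, see~\cite{birge}. Its global losses are much more concentrated than
this rate suggests. The $L_1$-error has normal fluctuations of order
$n^{-1/2}$~\cite{groeneboom,ghl}, and the same holds for a range of $L_p$-errors and in
other monotone models~\cite{kl,durot}.

Lopuha\"a and Musta~\cite{lm} obtained the corresponding theorem for the Hellinger distance
$H$. If $\lambda$ is a positive density on $[0,1]$ whose derivative is negative and
H\"older of order $s>3/4$, then
\begin{equation}
\label{eq:lm}
\sqrt n\,\big\{H(\hat\lambda_n,\lambda)-\tilde\mu n^{-1/3}\big\}\to N(0,\tilde\sigma^2).
\end{equation}
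The constant $\tilde\mu$ depends on $\lambda$, but $\tilde\sigma^2$ does not. A variance
that is the same for all these densities suggests that the normal term in~\eqref{eq:lm} may
belong to the estimation problem, and not only to the estimator. In this paper we ask
whether another estimator can remove it.

We give three results. The first two concern a neighborhood of a positive $C^1$ density
with negative derivative, and $\tilde\mu$ is computed at that density.
Theorem~\ref{theo:convolution} is a convolution theorem. For $K\geq\tilde\mu$ we construct
a prior on the neighborhood with the following property. If the loss of an estimator is at
most $Kn^{-1/3}$ with probability tending to one, then every limit law of $\sqrt n$ times
its centered loss has the factor $N(0,c(\tilde\mu/K)^3)$, with $c$ an absolute constant.
Like $\tilde\sigma^2$, this bound is free of the density, once accuracy is measured in
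units of $\tilde\mu$. Theorem~\ref{theo:lower} allows slower estimators. If the maximal
risk is at most $r$, with $r$ small and $r\geq\tilde\mu n^{-1/3}$, then the maximal
variance of the loss is at least $c\tilde\mu^3n^{-2}r^{-3}$. Theorem~\ref{theo:upper}
constructs a monotone estimator that attains this order over all non-increasing densities
between two known positive bounds, without any smoothness. Thus, on such a class,
fluctuations of smaller order than $n^{-1/2}$ are possible precisely when the rate
$n^{-1/3}$ is given up. The lower bounds are locally uniform and make no claim about a
single fixed density.

We know of no earlier lower bound for the fluctuations of a loss that covers all estimators
and all centerings. H\'ajek's convolution theorem~\cite{hajek} concerns the error of a
regular estimator of a finite dimensional parameter. The trade-offs in~\cite{dsh} concern
the variance of an estimator, not that of its loss, and the method of~\cite{chatterjee}
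treats one given random variable at a time. The lower bound for confidence balls
in~\cite{li} limits how well a loss can be predicted from the data. A centering that
depends on the unknown density is a different matter: it can absorb all posterior variation
of the loss, as it does for a constant estimator. We therefore look for a part of the loss
that is asymptotically independent of functions of the data and functions of the density
jointly.

Section~\ref{sec:definitions} contains the setup and five lemmas. The theorems are proved
in Section~\ref{sec:main}, and Section~\ref{sec:discussion} discusses their scope.

\section{Definitions and preparatory results}
\label{sec:definitions}
Let $X=(X_1,\ldots,X_n)$ be a sample from a density $\lambda$ on $[0,1]$ with distribution
function $\Lambda$. An estimator $\tilde\lambda_n$ is any probability density on $[0,1]$
that depends measurably on $X$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for
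the norm and inner product of $L_2[0,1]$, and $|w|$ and $w\cdot u$ for their Euclidean
counterparts. With $\psi=\sqrt\lambda$ and $\tilde\psi=\tilde\lambda_n^{1/2}$, the loss
$H_n=H(\tilde\lambda_n,\lambda)$ is given by
\[
H_n^2=\tfrac12\|\tilde\psi-\psi\|^2=1-\langle\tilde\psi,\psi\rangle .
\]
For the lower bounds we fix a density $\lambda_0$ such that
\begin{itemize}
\item[(A)] $\lambda_0$ is continuously differentiable, with $\lambda_0>0$ and
$\lambda_0'<0$ on $[0,1]$.
\end{itemize}
The centering constant of~\cite{lm} at $\lambda_0$ is
\[
\tilde\mu=\big(2^{-5/3}m_2J\big)^{1/2},\qquad
J=\int_0^1|\lambda_0'(t)|^{2/3}\lambda_0(t)^{-1/3}\dd t,
\]
where $m_2$ is the second moment of Chernoff's distribution. We only use that
$\tilde\mu^2/J$ is an absolute constant. Let $\cN$ be the set of densities $\lambda$ with
\[
\lambda-\lambda_0\in C^\infty[0,1],\qquad
|\lambda-\lambda_0|\leq\lambda_0/2,\qquad
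|\lambda'-\lambda_0'|\leq|\lambda_0'|/2 .
\]

We use a submodel of the usual hypercube type, on a partition adapted to $J$. Fix
$\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$ and $\int\varphi^2=1$. Let $\pi$ be the
density on $(-1,1)$ proportional to $\exp\{-1/(1-x^2)\}$, and put $\ell=\pi'/\pi$ and
$\cI=\int\ell^2\pi$. All moments of $\ell$ under $\pi$ are finite, and
$\int x\ell(x)\pi(x)\dd x=-1$, so that $\cI\geq1$. Define the absolute constants
$c_1=1/(4\sup|\varphi'|)$ and $c_2=c_1/(64\sqrt{\cI})$. For small $r>0$, let
\[
d=\lfloor c_2J^{3/2}/r\rfloor,\qquad\gamma=c_1(J/d)^{3/2},\qquad M=\gamma\sqrt n .
\]
Then, for an absolute constant $c_3>0$,
\begin{equation}
\label{eq:calibration}
r\leq\frac{\gamma\sqrt d}{64\sqrt{\cI}},\qquad M^2\geq c_3\,\frac{nr^3}{\tilde\mu^3}.
\end{equation}
Divide $(0,1]$ into $d$ intervals $(t_{i-1},t_i]$, each contributing $J/d$ to the integral
$J$. Their lengths satisfy $\delta_i^3\sim(J/d)^3\lambda_0(t_i)/\lambda_0'(t_i)^2$,
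uniformly in $i$ as $d\to\infty$. Let $f_i$ be the positive multiple of
$\varphi((\cdot-t_{i-1})/\delta_i)$ with $\int f_i^2/\lambda_0=\gamma^2$. The multiplier is
asymptotic to $\gamma(\lambda_0(t_i)/\delta_i)^{1/2}$. Hence $\sup|f_i|=O(1/d)$ and
$\sup|f_i'|\sim|\lambda_0'(t_i)|/4$, and for small $r$,
\begin{equation}
\label{eq:submodel}
\lambda_\theta=\lambda_0+\sum_{i=1}^d\theta_if_i\in\cN,
\qquad\text{for all }\theta\in[-1,1]^d .
\end{equation}
Without a subscript, $\p$ and $\E$ refer to the model in which
$\theta_1,\ldots,\theta_d$ are independent with density $\pi$ and $X$ is drawn from
$\lambda_\theta$. The score $s_i=f_i/\lambda_\theta$ depends on $\theta$ only through
$\theta_i$.

The first lemma is a form of the Stein--Tikhomirov argument~\cite{tikhomirov}. Only one of
its two sums needs to have small terms.
\begin{lemma}
\label{le:stein}
Let $(Y_i,W_i)$, $i=1,\ldots,d$, be independent centered random vectors, with sums $Y$ and
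$W$. If $\sum_i(\|Y_i\|_3^2+\|W_i\|_3^2)\leq\Gamma$ and $\max_i\|Y_i\|_3\leq\epsilon$, then
\[
\Big|\E e^{\ii(Y+W)}-e^{-\E Y^2/2-\E YW}\,\E e^{\ii W}\Big|\leq C_\Gamma\,\epsilon .
\]
\end{lemma}
\begin{proof}
For $s\in[0,1]$, let $V_i=sY_i+W_i$ and $\Phi(s)=\prod_i\E e^{\ii V_i}$. Taylor's formula
and $|\E e^{\ii V_i}-1|\leq\|V_i\|_3$ give
\[
\big|\E[Y_ie^{\ii V_i}]-\ii\,\E[Y_iV_i]\,\E e^{\ii V_i}\big|\leq2\|Y_i\|_3\|V_i\|_3^2 .
\]
Therefore $|\Phi'(s)+(s\E Y^2+\E YW)\Phi(s)|\leq4\Gamma\epsilon$. Multiply by
$\exp\{s^2\E Y^2/2+s\E YW\}$ and integrate over $[0,1]$.
\end{proof}

In the next two lemmas $r=Kn^{-1/3}$ with $K$ fixed, so that
$M\to M_\infty\in(0,\infty)$. Let $X'$ be a second sample of size $n$ from
$\lambda_\theta$, independent of $X$ given $\theta$. Let $U$ be the sequence of unordered
pairs $\{X_j,X_j'\}$. The orders within the pairs are fair coin tosses, independent of each
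other and of $(\theta,U)$. Put $q_i=f_i/\lambda_0$ and
\[
Z_i=\frac1M\sum_{j=1}^nq_i(X_j)-M\theta_i,\qquad
\xi_i=-\ell(\theta_i)-\sum_{j=1}^n\big\{s_i(X_j)+s_i(X_j')\big\},
\]
and define $Z_i'$ from $X'$ in the same way as $Z_i$. The law of $\theta$ given $(X,X')$ is
a product measure that depends only on $U$, and $-\xi_i$ is the logarithmic derivative of
its $i$th factor. Integration by parts gives
\begin{equation}
\label{eq:posterior}
\E[\xi_i\mid X,X']=0,\qquad\E[\theta_i\xi_i\mid X,X']=1 .
\end{equation}
The normal component of the loss will be a multiple of
\[
T_n=\sum_{i=1}^du_i\xi_i,\qquad\text{where }u_i=d^{-1/2}(Z_i-Z_i').
\]
Note that $u$ is a function of $(X,X')$ alone.
\begin{lemma}
\label{le:moments}
The variables $Z_i$ and $\xi_i$ have moments of every order that are bounded in $i$ and
$n$, and
\[
\sigma_n^2:=\Var(T_n\mid X,X')\to\sigma^2:=2(\cI+2M_\infty^2)\quad\text{in probability}.
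\]
If $w=w_n(X)\in\R^d$ satisfies $|w|\leq2$, then $\kappa_n=w\cdot u$ is $O_P(1)$ and
\begin{equation}
\label{eq:kappa}
M\kappa_n=-d^{-1/2}\sum_iw_i\ell(\theta_i)+o_P(1).
\end{equation}
\end{lemma}
\begin{proof}
Given $\theta$, the variable $q_i(X_1)$ is $O(1/d)$, with mean $\theta_i\gamma^2$ and
second moment $\gamma^2(1+O(1/d))$. Also $q_iq_k=0$ for $i\neq k$. By Rosenthal's
inequality and Lindeberg's theorem, $Z_i$ has bounded moments and $(Z_i,Z_k)$ is
asymptotically standard normal, uniformly in $\theta$ and $i\neq k$. Next,
$\sum_js_i(X_j)-MZ_i$ is the centered sum of the variables
$-\theta_if_i^2(X_j)/(\lambda_0\lambda_\theta)(X_j)$. These are $O(d^{-2})$, and so is the
variance of their sum. Hence, uniformly in $i$,
\begin{equation}
\label{eq:score}
\sum_js_i(X_j)-MZ_i\to0\quad\text{in every }L_p,\ p<\infty.
\end{equation}
Thus $\xi_i$ equals $-\ell(\theta_i)-M(Z_i+Z_i')$ up to such an error. It follows that the
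variables $(Z_i-Z_i')^2\xi_i^2$ have bounded variances, means tending to $\sigma^2$, and
covariances tending to zero, all uniformly. So $\sum_iu_i^2\xi_i^2\to\sigma^2$ in $L_2$.
The same then holds for its conditional expectation $\sigma_n^2$.

We have $|\kappa_n|\leq2|u|=O_P(1)$. Given $(\theta,X)$, the sum $d^{-1/2}\sum_iw_iZ_i'$ is
centered, with variance at most $3|w|^2/(2d)$. Given $X$, the variables
$\xi_i^\circ=\ell(\theta_i)+\sum_js_i(X_j)$ are independent and centered, for the same
reason as in~\eqref{eq:posterior}. Therefore $d^{-1/2}\sum_iw_i\xi_i^\circ$ has conditional
variance at most
\[
4d^{-1}\max_i\E[(\xi_i^\circ)^2\mid X]=O_P(d^{-1/2}),
\]
because the $\xi_i^\circ$ have bounded fourth moments. Both sums are $o_P(1)$, which
together with~\eqref{eq:score} gives~\eqref{eq:kappa}.
\end{proof}

The following lemma is the main step. It uses decoupling by the Cauchy--Schwarz inequality,
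a device known from the quadratic Littlewood--Offord problem~\cite{ctv}.
\begin{lemma}
\label{le:independence}
Let $w$ and $\kappa_n$ be as in Lemma~\ref{le:moments}, and let
$R_n=w\cdot\theta-\kappa_nT_n/\sigma^2$. For every $s\in\R$, every bounded real sequence
$t_n$, and all complex measurable functions $F_n,G_n$ of modulus at most one,
\[
\E\Big[\big(e^{\ii sT_n}-e^{-s^2\sigma^2/2}\big)e^{\ii t_nR_n}F_n(X,X')G_n(\theta)\Big]\to0 .
\]
\end{lemma}
\begin{proof}
Order the pairs in $U$ a second time, with new independent coin tosses, and mark the
resulting quantities by a star. The $\xi_i$ are functions of $(\theta,U)$ and do not
change. Let $\cG$ be generated by $U$ and both orderings, and let
$\Delta=(e^{\ii sT_n}-e^{-s^2\sigma^2/2})e^{\ii t_nR_n}$. Then
\[
|\E[\Delta F_nG_n]|^2
\leq\E\big|\E[\Delta F_n\mid\theta,U]\big|^2
=\E\big[\Delta F_n\overline{\Delta^*F_n^*}\,\big]
\leq\E\big|\E[\Delta\overline{\Delta^*}\mid\cG]\big| .
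\]
By bounded convergence, it suffices to show for $s'\in\{0,s\}$ that
\begin{equation}
\label{eq:decoupled}
\E\big[(e^{\ii sT_n}-e^{-s^2\sigma^2/2})e^{\ii W}\mid\cG\big]=o_P(1),
\qquad W=t_nR_n-t_nR_n^*-s'T_n^* .
\end{equation}
We may center $W$ given $\cG$, since this does not change the modulus of the left hand
side.

Given $\cG$, the $\theta_i$ are independent and~\eqref{eq:posterior} still holds. Apply
Lemma~\ref{le:stein} conditionally, with $Y_i=su_i\xi_i$. The $i$th term of $W$ is a linear
combination of $w_i\theta_i$, $w_i^*\theta_i$, $u_i\xi_i$ and $u_i^*\xi_i$, with
$\cG$-measurable coefficients that are $O_P(1)$ and do not depend on $i$. By the moment
bounds of Lemma~\ref{le:moments},
\[
\sum_iu_i^2\,\E[|\xi_i|^3\mid U]^{2/3}=O_P(1),\qquad
\sum_i|u_i|^3\,\E[|\xi_i|^3\mid U]=O_P(d^{-1/2}),
\]
and likewise for $u^*$. So $\Gamma=O_P(1)$ and $\epsilon=o_P(1)$. As
$\sigma_n^2\to\sigma^2$, it remains to prove that $\cov(T_n,W\mid\cG)=o_P(1)$.

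By~\eqref{eq:posterior}, $\cov(T_n,R_n\mid\cG)=\kappa_n(1-\sigma_n^2/\sigma^2)=o_P(1)$. The
conditional covariances of $T_n$ with $w^*\cdot\theta$ and with $T_n^*$ are of the form
$u\cdot z$, with $z_i=w_i^*$ and $z_i=u_i^*\E[\xi_i^2\mid U]$, respectively. In both cases
$|z|=O_P(1)$, and $z$ does not involve the first ordering. Average over that ordering.
Since the $q_i$ have disjoint supports,
\[
\begin{split}
\E[(u\cdot z)^2\mid U,z]
&=\frac1{dM^2}\sum_j\Big(\sum_iz_i\{q_i(X_j)-q_i(X_j')\}\Big)^2\\
&\leq\frac{2|z|^2}{dM^2}\max_i\sum_j\big\{q_i^2(X_j)+q_i^2(X_j')\big\}.
\end{split}
\]
The last sums have bounded second moments, so their maximum is $O_P(\sqrt d)$. Hence
$u\cdot z=o_P(1)$, which proves~\eqref{eq:decoupled}.
\end{proof}

The remaining two lemmas serve the construction. For $B\geq3$, let $\cM_B$ be the set of
non-increasing densities on $[0,1]$ with values in $[1/B,B]$. In statements about $\cM_B$,
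the constants $C$ and those in $O(\cdot)$ depend only on $B$. For a function $\Xi$ on
$[0,1]$ and an interval $I\subset[0,1]$ with left endpoint $a_0$ and length $|I|$, put
\[
\omega_I(\Xi)=\sup_{t\in[0,1]}|\Xi(t)-\Xi(a_0)|\,\min\{1,|I|/|t-a_0|\}.
\]
We need a local version of Marshall's lemma~\cite{marshall}; see~\cite{yb} for related
contraction properties.
\begin{lemma}
\label{le:marshall}
Let $\lambda\in\cM_B$ and let $G$ be the distribution function of a finite measure with
finite support in $(0,1)$. Let $\hat g$ be the slope of its least concave majorant $\hat G$
on $[0,1]$, and let $y$ be the square root of $\hat g$ after truncation to $[1/B,B]$. Then,
for all $a<b$ in the closure of $I$,
\[
\Big|\int_a^b(y-\psi)\Big|\leq C\,\omega_I(G-\Lambda).
\]
\end{lemma}
\begin{proof}
Let $\Xi=G-\Lambda$, $\hat\Xi=\hat G-\Lambda$ and $\omega=\omega_I(\Xi)$. Subtract the same
constant from both functions, so that $\Xi(a_0)=0$. We have $\hat\Xi\geq\Xi$, with equality
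at the vertices of $\hat G$, among which we count $0$ and $1$. Between consecutive vertices
$\hat\Xi$ is convex.

Let $x<b\leq x'$ be consecutive vertices, $a'=\max(a,x)$ and $p=(b-a')/(x'-a')$. By
convexity,
\[
\hat\Xi(b)-\hat\Xi(a)\leq(1-p)\{\hat\Xi(a')-\hat\Xi(a)\}+p\{\Xi(x')-\hat\Xi(a)\}.
\]
Here $\hat\Xi(a)\geq-\omega$, and either $a'=a$ or $\hat\Xi(a')=\Xi(a')\leq\omega$.
Moreover, $p\leq\min\{1,|I|/(x'-a_0)\}$, so $p\,\Xi(x')\leq\omega$. The right hand side is
therefore at most $3\omega$. For the other direction, take consecutive vertices
$x\leq a<x'$, $b'=\min(b,x')$ and $p=(b'-a)/(b'-x)$. Then
$\hat\Xi(a)\leq(1-p)\hat\Xi(b')+p\,\Xi(x)$ and $p\,\Xi(x)\leq\omega$, and we conclude in
the same way. Thus $|\int_a^b(\hat g-\lambda)|\leq3\omega$ for all such $a<b$.

Now split $[a,b]$ into the three intervals on which $\hat g>B$, $\hat g\in[1/B,B]$ and
$\hat g<1/B$. On the outer two, $\hat g-\lambda$ has constant sign and
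$|y-\psi|\leq\sqrt B|\hat g-\lambda|$. On the middle one,
$y-\psi=(\hat g-\lambda)/(y+\psi)$, where $1/(y+\psi)$ is monotone and at most $\sqrt B$.
The second mean value theorem completes the proof.
\end{proof}

Let $\cZ=\cM_B$, now regarded as a set of normalized square roots. For a dyadic interval
$I\subset(0,1]$, let $h_I$ be the Haar function, equal to $|I|^{-1/2}$ on the left half of
$I$ and to $-|I|^{-1/2}$ on the right half. For $z\in\cZ$, write
$z_I=\langle z,h_I\rangle$, and let $\nu$ be the measure $-\mathrm{d}z$ on $(0,1)$. Then
\begin{equation}
\label{eq:haar}
0\leq z_I\leq|I|^{1/2}\nu(I),\qquad\sum_{|I|=2^{-j}}z_I\leq B2^{-j/2}.
\end{equation}
We apply a smooth version of firm shrinkage~\cite{gb}, with thresholds chosen so as to
preserve monotonicity. Fix a non-decreasing $C^1$ function $\varrho$ that is $0$ on
$(-\infty,1]$ and $1$ on $[2,\infty)$. Put
\[
\tau_I=r^2|I|^{-1/2},\qquad\eta_I(x)=x\varrho(x/\tau_I),\qquad\cD=\{I:|I|>r^2/B\}.
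\]
By~\eqref{eq:haar}, $z_I\leq\tau_I$ for $I\notin\cD$. With sums over $I\in\cD$, define
\[
\beta(z)=1+2\sum_I\int_0^{z_I}\eta_I(x)\dd x,\qquad
\Psi(z)=\frac{\beta(z)-\sum_Iz_I\eta_I(z_I)+\sum_I\eta_I(z_I)h_I}{\sqrt{\beta(z)}} .
\]
The constant term and the normalization make $\langle\Psi(z),\zeta\rangle$ stationary in
$z$ at $z=\zeta$, for every $\zeta\in\cZ$; see~\eqref{eq:gradient} below.
\begin{lemma}
\label{le:shrink}
There is a constant $C_1=C_1(B)$ such that, for all sufficiently small $r$ and all
$z\in\cZ$, the function $\Psi(z)$ is positive and non-increasing, and
\[
\sum_{\text{all }I}\min(z_I,\tau_I)^2\leq4Br^2,\qquad
\big|\|\Psi(z)\|^2-1\big|\leq C_1r^2,\qquad
\Big\|\Psi(z)-\frac z{\|z\|}\Big\|\leq C_1r .
\]
\end{lemma}
\begin{proof}
Put $x_I=|I|\nu(I)/r^2$. By~\eqref{eq:haar},
$\min(z_I,\tau_I)^2\leq r^2\nu(I)\min(x_I,1/x_I)$. Along the dyadic intervals that contain
a point $t$, the number $x_I$ is at least halved at each step. Hence
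$\sum_{I\ni t}\min(x_I,1/x_I)\leq4$, and integration with respect to $\nu$ gives the first
bound.

The ratio $z_I/\tau_I$ is $|I|/(2r^2)$ times the difference of the averages of $z$ over the
two halves of $I$. Because $z$ is monotone, this difference at most doubles when $I$ is
replaced by one of its halves. So the ratio does not increase along the dyadic tree. For
each $x\geq1$, the function $1+\sum_{z_I>x\tau_I}z_Ih_I$ is therefore obtained by averaging
$z$ over the cells of a partition into intervals, and it belongs to $\cZ$. Integrating
against $\varrho'(x)\dd x$ shows that $\bar z=1+\sum_I\eta_I(z_I)h_I\in\cZ$.

For $x\geq0$, each of $x^2-2\int_0^x\eta_I$, $x^2-x\eta_I(x)$, $x^2-\eta_I(x)^2$ and
$(x-\eta_I(x))^2$ lies between $0$ and $4\min(x,\tau_I)^2$. Hence $\|\bar z-z\|=O(r)$, and
each of $\beta(z)$, $1+\sum_Iz_I\eta_I(z_I)$ and $\|\bar z\|^2$ equals $\|z\|^2+O(r^2)$.
Thus $\Psi(z)=(\bar z+k)/\sqrt{\beta(z)}$ for a constant $k=O(r^2)$. The remaining
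assertions follow.
\end{proof}

\section{Main results}
\label{sec:main}
We do not assume that the centered loss is tight. A \emph{limit law} of a sequence of real
random variables will mean a vague limit of their distributions along a subsequence, and
may have mass less than one. It \emph{has the factor} $N(0,v)$ if it equals $N(0,v)*Q$ for
a measure $Q$ of mass at most one.
\begin{theo}
\label{theo:convolution}
There is an absolute constant $c>0$ with the following property. Assume (A), let
$K\geq\tilde\mu$, and put $v=c(\tilde\mu/K)^3$. Let $\p$ be defined
by~\eqref{eq:submodel} with $r=Kn^{-1/3}$, and let $\tilde\lambda_n$ be any estimators with
$\p(H_n\leq Kn^{-1/3})\to1$. Then, under $\p$, for all measurable real functions $a_n$,
$b_n$ and $m_n\geq0$:
\begin{itemize}
\item[(i)] every limit law of $n^{5/6}\{H_n^2-a_n(X)-b_n(\lambda_\theta)\}$ has the factor
$N(0,4K^2v)$;
\item[(ii)] every limit law of $\sqrt n\,\{H_n-m_n(\lambda_\theta)\}$ has the factor
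$N(0,v)$.
\end{itemize}
In particular, if $\inf_{\lambda\in\cN}\p_\lambda(H_n\leq Kn^{-1/3})\to1$, then for all
$x\geq0$,
\begin{equation}
\label{eq:smallball}
\limsup_{n\to\infty}\inf_{\lambda\in\cN}
\p_\lambda\big(\sqrt n\,|H_n-m_n(\lambda)|\leq x\big)\leq P\big(|N(0,v)|\leq x\big).
\end{equation}
\end{theo}
\begin{proof}
We first isolate the part of the loss that involves both $X$ and $\theta$. Write
$\psi_\theta=\sqrt{\lambda_\theta}$. The functions $e_i=f_i/(\gamma\psi_0)$ are
orthonormal, and
\[
\psi_\theta-\psi_0=\frac\gamma2\sum_i\theta_ie_i+O(d^{-2})
\]
uniformly. Let $w_i=2\langle\tilde\psi-\psi_0,e_i\rangle/(\gamma\sqrt d)$. On the event
$\{H_n\leq r\}$, Bessel's inequality and~\eqref{eq:calibration} give, for large $n$,
\begin{equation}
\label{eq:tracking}
\big|w-d^{-1/2}\theta\big|\leq\frac{2\sqrt2\,r+O(d^{-2})}{\gamma\sqrt d}
\leq\frac1{2\sqrt{\cI}} .
\end{equation}
In particular $|w|\leq2$ on this event, and we redefine $w=0$ whenever $|w|>2$. Since
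$\|\tilde\psi-\psi_0\|=O_P(n^{-1/3})$,
\begin{equation}
\label{eq:bilinear}
H_n^2=\tfrac12\|\tilde\psi-\psi_0\|^2+\tfrac12\|\psi_\theta-\psi_0\|^2
-\tfrac14\gamma^2\sqrt d\;w\cdot\theta+O_P(n^{-1}).
\end{equation}
Moreover, by~\eqref{eq:kappa}, \eqref{eq:tracking} and the law of large numbers,
\begin{equation}
\label{eq:kappa lower}
M\kappa_n\geq-\frac1d\sum_i\theta_i\ell(\theta_i)
-\frac1{2\sqrt{\cI}}\Big(\frac1d\sum_i\ell(\theta_i)^2\Big)^{1/2}+o_P(1)
=\frac12+o_P(1).
\end{equation}

Let $V_n$ be the variable in (i), and put
$\rho_n=\frac14n^{5/6}\gamma^2\sqrt d=\frac14M^2(dn^{-1/3})^{1/2}$, a convergent sequence.
By~\eqref{eq:bilinear},
\[
V_n=S_n+\nu_nN_n+o_P(1),\qquad N_n=-T_n/\sigma,\qquad\nu_n=\rho_n\kappa_n/\sigma,
\]
where $S_n$ is the sum of a function of $X$, a function of $\theta$, and $-\rho_nR_n$. The
sequences $N_n$ and $\nu_n$ are tight. By~\eqref{eq:kappa lower}, $\nu_n\geq\nu_0+o_P(1)$,
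where $\nu_0>0$ is given by
\[
\nu_0^2=\frac{c_2J^{3/2}}{128K}\cdot\frac{M_\infty^2}{\cI+2M_\infty^2}.
\]
Since $M_\infty^2\geq c_3$, we can choose the absolute constant $c$ so that
$\nu_0^2\geq4K^2v$.

Put $\mu_n=\min\{n^{1/3}m_n(\lambda_\theta),2K\}$. As $\nu_n$ is a function of $(X,X')$ and
$\mu_n$ is a function of $\theta$, Lemma~\ref{le:independence} shows that
\[
\E\big[(e^{\ii sN_n}-e^{-s^2/2})\chi(S_n,\nu_n,\mu_n)\big]\to0
\]
for each $\chi(x)=e^{\ii t\cdot x}$, $t\in\R^3$. By Fourier inversion and dominated
convergence, this extends to all $\chi\in C_c^\infty(\R^3)$. From any subsequence, extract
a further one along which $N_n,S_n,\nu_n,\mu_n,V_n$ and $n^{1/3}H_n$ converge jointly in
distribution, as variables in $[-\infty,\infty]$. Denote the first five limits by
$N,S,\nu,\mu,V$. Then $V=S+\nu N$ and $\nu_0\leq\nu<\infty$. On $\{|S|<\infty\}$, the
conditional law of $N$ given $(S,\nu,\mu)$ is standard normal. Because
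$N(0,\nu^2)=N(0,4K^2v)*N(0,\nu^2-4K^2v)$, this proves (i).

For (ii), take $a_n=0$ and $b_n=m_n^2$, and let $Y_n=\sqrt n(H_n-m_n)$. Then
\[
V_n=n^{1/3}(H_n+m_n)Y_n=(2n^{1/3}H_n-n^{-1/6}Y_n)Y_n .
\]
By Skorokhod's representation we may take the above convergence to be almost sure. The
limit of $n^{1/3}H_n$ is at most $K$. On $\{|S|=\infty\}$, the last display forces
$|Y_n|\to\infty$. On $\{|S|<\infty\}$, both $n^{1/3}H_n$ and $n^{1/3}m_n$ tend to
$\mu\leq K$, and $V\neq0$ almost surely. So there $|Y_n|\to\infty$ if $\mu=0$, and
otherwise
\[
Y_n\to\frac S{2\mu}+\frac\nu{2\mu}N,\qquad\text{with }\Big(\frac\nu{2\mu}\Big)^2\geq v .
\]
This proves (ii). Finally, the infimum in~\eqref{eq:smallball} is at most
$\p(|Y_n|\leq x)$, and no translate of $N(0,v)$ gives more mass to the compact set $[-x,x]$
than $N(0,v)$ does.
\end{proof}

For estimators that may converge more slowly we bound the variance. The argument integrates
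by parts twice against the prior, as do Bhattacharyya type versions~\cite{koike} of the van
Trees inequality~\cite{gl}. Here it is applied to the loss itself.
\begin{theo}
\label{theo:lower}
Assume (A). There are an absolute constant $c>0$ and $r_0=r_0(\lambda_0)>0$ such that, for
$\tilde\mu n^{-1/3}\leq r\leq r_0$, every estimator with
$\sup_{\lambda\in\cN}\E_\lambda H_n\leq r$ satisfies
\[
\sup_{\lambda\in\cN}\Var_\lambda(H_n)\geq\frac{c\,\tilde\mu^3}{n^2r^3}.
\]
\end{theo}
\begin{proof}
Use the submodel~\eqref{eq:submodel}, with $r_0$ so small that $d$ is large. The operator
\[
\cL=\sum_{i=1}^d\big\{\partial_i^2+\ell(\theta_i)\partial_i\big\},
\qquad\partial_i=\partial/\partial\theta_i,
\]
is symmetric with respect to the prior on smooth functions of $\theta\in[-1,1]^d$. Let
$p_\theta$ be the likelihood of $X$ and $G=(H_n^2+r^2)^{1/2}$. Using the symmetry for each
fixed sample, we find $\E[\cL G]=\E[TG]$, where
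\[
T=\frac{\cL p_\theta}{p_\theta}
=\sum_i\Big\{\sum_{j\neq k}s_i(X_j)s_i(X_k)+\ell(\theta_i)\sum_js_i(X_j)\Big\}.
\]
Given $\theta$, the $s_i(X_1)$ are centered and orthogonal, with second moments at most
$2\gamma^2$. Therefore $\E[T\mid\theta]=0$ and
$\E T^2\leq d(8M^4+2\cI M^2)\leq CdM^4$, where $C$ is absolute because $M^2\geq c_3$. Since
$G$ is a $1$-Lipschitz function of $H_n$,
\begin{equation}
\label{eq:information}
(\E[\cL G])^2=\big(\E[T(G-\E[G\mid\theta])]\big)^2
\leq Cdn^2\gamma^4\sup_{\lambda\in\cN}\Var_\lambda(H_n).
\end{equation}

The functions $\partial_i\psi_\theta=f_i/(2\psi_\theta)$ have disjoint supports and squared
norms in $[\gamma^2/6,\gamma^2/2]$. It follows that $|\nabla H_n^2|^2\leq\gamma^2H_n^2$ and
\[
\cL H_n^2=\sum_i\|\partial_i\psi_\theta\|^2-\langle\tilde\psi-\psi_\theta,\cL\psi_\theta\rangle
\geq\frac{d\gamma^2}6-\sqrt2\,H_n\|\cL\psi_\theta\| .
\]
For $d\geq12$ this gives
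\[
\cL G=\frac{\cL H_n^2}{2G}-\frac{|\nabla H_n^2|^2}{4G^3}
\geq\frac{d\gamma^2}{16G}-\|\cL\psi_\theta\| .
\]
By Jensen's inequality $\E[1/G]\geq1/(2r)$. For large $d$, by~\eqref{eq:calibration},
\[
\E\|\cL\psi_\theta\|\leq\gamma\sqrt{d\cI/2}+O(d^{-2})\leq\gamma\sqrt{d\cI}
\leq\frac{d\gamma^2}{64r}.
\]
Hence $\E[\cL G]\geq d\gamma^2/(64r)$. By~\eqref{eq:information}, the maximal variance is
at least an absolute multiple of $d/(n^2r^2)$, and $d$ is at least an absolute multiple of
$\tilde\mu^3/r$.
\end{proof}

To attain this order we modify the Grenander estimator. Let $y$ be the square root of
$\hat\lambda_n$ after truncation to $[1/B,B]$, and let $z=y/\int y\in\cZ$. Define
\begin{equation}
\label{eq:estimator}
\tilde\lambda_{n,r}=(1-2C_1r^2)\Psi(z)^2+q\,n^4\1_{[0,n^{-4}]},
\end{equation}
where $q$ is chosen to make the integral equal to one. By Lemma~\ref{le:shrink}, for small
$r$ we have $C_1r^2\leq q\leq3C_1r^2$, and $\tilde\lambda_{n,r}$ is a non-increasing
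density.
\begin{theo}
\label{theo:upper}
For $B\geq3$ there are constants $C$ and $r_B>0$, depending only on $B$, such that for
$n^{-1/3}\leq r\leq r_B$ and all $\lambda\in\cM_B$,
\[
\E_\lambda H(\tilde\lambda_{n,r},\lambda)^2\leq Cr^2,\qquad
\Var_\lambda H(\tilde\lambda_{n,r},\lambda)\leq\frac C{n^2r^3}.
\]
\end{theo}
\begin{proof}
Let $\zeta=\psi/\int\psi\in\cZ$. For $s\in[0,1]$, give mass $1/n$ to each of
$X_1,\ldots,X_{n-1}$ and mass $s/n$ to $X_n$. Let $y^s$ be the function that
Lemma~\ref{le:marshall} assigns to this measure, and let $z^s=y^s/\int y^s$. Then $z^1=z$,
while $z^0$ does not depend on $X_n$.

We first bound the Haar coefficients of $z^s-\zeta$. Let $\Lambda_{n-1}$ be the empirical
distribution function of $X_1,\ldots,X_{n-1}$, and put
$\bar\omega_I=\omega_I(\Lambda_{n-1}-\Lambda)+1/n$. By Lemma~\ref{le:marshall},
\[
\sup_s|z_I^s-\zeta_I|\leq a_I:=C\big(|I|^{-1/2}\bar\omega_I+\bar\omega_{(0,1]}\big).
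\]
The oscillation of $\Lambda_{n-1}-\Lambda$ over an interval of length at most $\delta$,
where $\delta\geq1/n$, has $L_6$-norm at most $C\sqrt{\delta/n}$. This follows by
conditioning on the binomial number of observations in the interval and applying the
Dvoretzky--Kiefer--Wolfowitz inequality. Also, $\omega_I$ is at most the sum over $k\geq0$
of $2^{1-k}$ times the oscillation over $\{t:|t-a_0|\leq2^k|I|\}$. For $r_B\leq1/B$, all
$I\in\cD$ have $|I|\geq1/n$, so that $\E_\lambda a_I^6\leq Cn^{-3}$ for $I\in\cD$.

For $I\in\cD$, put $A_I=a_I\1\{\zeta_I+a_I>\tau_I\}$, and let
\[
\alpha_j^2=\sum_{I\in\cD,\,|I|=2^{-j}}A_I^2,\qquad\Omega=B\sum_j2^{-j/2}\alpha_j .
\]
The indicator is at most $2\zeta_I/\tau_I+(2a_I/\tau_I)^4$. By~\eqref{eq:haar},
$\E_\lambda\alpha_j^2\leq C2^{-j}(n^{-1}r^{-2}+n^{-3}r^{-8})$. Since $nr^3\geq1$ and there
are $2^j$ intervals at level $j$,
\[
\E_\lambda\alpha_j^2\leq Cn^{-1}\min\{2^j,2^{-j}r^{-2}\}.
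\]
The family $\cD$ has $O(\log(1/r))$ levels. Hence
\begin{equation}
\label{eq:levels}
\sum_j(\E_\lambda\alpha_j^2)^{1/2}\leq\frac C{\sqrt{nr}},\qquad
(\E_\lambda\Omega^2)^{1/2}\leq\frac{C\log(1/r)}{\sqrt n}.
\end{equation}

If $I\notin\cD$ or $\zeta_I+a_I\leq\tau_I$, then $z_I^s$ and $\zeta_I$ both lie in
$[0,\tau_I]$. Lemma~\ref{le:shrink} therefore gives
$\|z-\zeta\|^2\leq\sum_j\alpha_j^2+8Br^2$, which has expectation $O(r^2)$. We have
$\psi=\zeta/\|\zeta\|$ and $\|\tilde\lambda_{n,r}^{1/2}-\Psi(z)\|\leq Cr$. So the bound on
the risk follows from the last inequality of Lemma~\ref{le:shrink}.

For the variance, consider
\[
F(z)=\langle\Psi(z),\zeta\rangle
=\beta(z)^{1/2}+\beta(z)^{-1/2}\sum_{I\in\cD}\eta_I(z_I)(\zeta_I-z_I).
\]
Since $\partial\beta/\partial z_I=2\eta_I(z_I)$, two terms cancel on differentiation, and
\begin{equation}
\label{eq:gradient}
\frac{\partial F}{\partial z_I}
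=\frac{\eta_I'(z_I)(\zeta_I-z_I)}{\beta^{1/2}}
-\frac{\eta_I(z_I)}{\beta^{3/2}}\sum_{I'\in\cD}\eta_{I'}(z_{I'})(\zeta_{I'}-z_{I'}).
\end{equation}
By~\eqref{eq:haar}, $\sum_Iz_I^sA_I\leq\Omega$. As $\beta\geq1$, the derivative at $z^s$ is
at most $CA_I+z_I^s\Omega$ in absolute value.

Before truncation, the slope of the concave majorant is a weighted least squares projection
on a polyhedral cone, of a vector that is affine in $s$. It is thus continuous and
piecewise linear in $s$. On each piece it consists of averages over fixed blocks, and its
derivative is $\1_Q/(n|Q|)$, where $Q$ is the block containing $X_n$. Hence
$0\leq\partial_sy^s\leq C\1_Q/(n|Q|)$ and
\[
|\partial_sz_I^s|\leq\frac C{n|Q|}\int_Q\big(|h_I|+z_I^s\big)
\]
for almost every $s$. Using also $\sum_{I\in\cD}z_I^s|h_I|\leq C\log(1/r)$ and
$\sum_I(z_I^s)^2\leq B^2$, we obtain
\[
|\partial_sF(z^s)|\leq\frac C{n|Q|}\int_Qg,\qquad
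g=\sum_{I\in\cD}A_I|h_I|+\Omega\log(1/r).
\]
It follows that $|F(z^1)-F(z^0)|\leq Cg^\star(X_n)/n$, where $g^\star$ is the uncentered
Hardy--Littlewood maximal function of $g$, for which $\|g^\star\|\leq C\|g\|$. The function
$g$ depends only on $X_1,\ldots,X_{n-1}$. By~\eqref{eq:levels} and Minkowski's inequality,
$\E_\lambda\|g\|^2\leq C/(nr)$. Since $F(z)$ is symmetric in the observations, the
Efron--Stein inequality~\cite[Theorem~3.1]{blm} yields
\[
\Var_\lambda F(z)\leq n\,\E_\lambda\{F(z^1)-F(z^0)\}^2
\leq\frac Cn\,\E_\lambda\|g^\star\|^2\leq\frac C{n^2r}.
\]

Finally, the second term in~\eqref{eq:estimator} changes $\langle\tilde\psi,\psi\rangle$ by
at most $\sqrt Bn^{-2}$. So
\[
H(\tilde\lambda_{n,r},\lambda)^2=W+O(n^{-2}),\qquad
W=1-(1-2C_1r^2)^{1/2}F(z)\int_0^1\psi .
\]
By the Cauchy--Schwarz inequality, $W\geq1-\sqrt{1-q}\geq C_1r^2/2$. Therefore
$\Var_\lambda\sqrt W\leq Cr^{-2}\Var_\lambda W\leq Cn^{-2}r^{-3}$, and the loss differs
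from $\sqrt W$ by at most $Cn^{-2}/r$.
\end{proof}

\begin{cor}
\label{cor:tradeoff}
For $B\geq3$ there are positive constants $c,C,K_0,r_1$, depending only on $B$, such that
for $K_0n^{-1/3}\leq r\leq r_1$,
\[
\frac c{n^2r^3}\leq
\inf\Big\{\sup_{\lambda\in\cM_B}\Var_\lambda(H_n):
\sup_{\lambda\in\cM_B}\E_\lambda H_n\leq r\Big\}
\leq\frac C{n^2r^3}.
\]
The infimum may be taken over all estimators or over non-increasing ones.
\end{cor}
\begin{proof}
For $\lambda_0(t)=5/4-t/2$ we have $\cN\subset\cM_3$, so Theorem~\ref{theo:lower} gives the
lower bound. For the upper bound, apply Theorem~\ref{theo:upper} with a small multiple of
$r$.
\end{proof}

The limit~\eqref{eq:lm} is pointwise, whereas our lower bounds are uniform over $\cN$. To
compare like with like, we check that the Grenander estimator has fluctuations
$O(n^{-1/2})$ uniformly.
\begin{prop}
\label{prop:grenander}
Under (A), $\sup_{\lambda\in\cN}\Var_\lambda H(\hat\lambda_n,\lambda)\leq C/n$, where $C$
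depends only on $\lambda_0$.
\end{prop}
\begin{proof}
Let $D_1,\ldots,D_{n+1}$ be the spacings of the points $\Lambda(X_j)$ in $[0,1]$. Write
$D_i=E_i/\sum_kE_k$, where the $E_i$ are independent and each is half the squared norm of a
standard normal vector in $\R^2$. The sum $\sum_kE_k$ is independent of the spacings, and
its reciprocal has mean $1/n$. The Gaussian Poincar\'e inequality
$\Var f\leq\E|\nabla f|^2$ \cite[Theorem~3.20]{blm} therefore gives
\begin{equation}
\label{eq:poincare}
\Var f\leq\frac2n\,\E\min_{k\in\R}\sum_{i=1}^{n+1}D_i(\partial_if-k)^2
\end{equation}
for bounded, locally Lipschitz $f(D_1,\ldots,D_n)$, with $\partial_{n+1}f=0$. The loss
$H=H(\hat\lambda_n,\lambda)$ is such a function, being positive, continuous and piecewise
$C^1$.

Let $Q_l=(x_{l-1},x_l]$ be the blocks on which $\hat\lambda_n$ is constant and positive.
Let $y_l$ be the value of $\hat\lambda_n^{1/2}$ on $Q_l$, and $\bar\psi_l$ the average of
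$\psi$ over $Q_l$. On $\cN$, both $\psi$ and $|\psi'|$ are bounded away from zero and
infinity. Hence
\begin{equation}
\label{eq:blocks}
\sum_l|Q_l|(y_l-\bar\psi_l)^2+\sum_l|Q_l|^3+D_{n+1}\leq CH^2 .
\end{equation}
Put $A=1-H^2=\sum_ly_l\int_{Q_l}\psi$. Outside a null set, the block counts $n|Q_l|y_l^2$
are locally constant. The derivatives of the $l$th term of $A$ with respect to
$\Lambda(x_l)$ and $\Lambda(x_{l-1})$ are then $\phi_l(x_l)$ and $-\phi_l(x_{l-1})$, where
\[
\phi_l(x)=\frac{y_l}{2\bar\psi_l}\Big\{1-\Big(1-\frac{\bar\psi_l}{\psi(x)}\Big)^2\Big\}.
\]
If the $i$th spacing belongs to $Q_l$, it follows that
\[
\partial_iA=\phi_l(x_l)+\sum_{k>l}\{\phi_k(x_k)-\phi_k(x_{k-1})\}
=\frac{y_l}{2\bar\psi_l}+O\Big(\sum_ky_k|Q_k|^2\Big).
\]
The last sum is at most $(\sum_k|Q_k|^3)^{1/2}$, because $\sum_ky_k^2|Q_k|=1$. The spacings
that belong to $Q_l$ add up to at most $C|Q_l|$. So~\eqref{eq:blocks} gives
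$\sum_{i=1}^{n+1}D_i(\partial_iA-1/2)^2\leq CH^2$. Since $\partial_iH=-\partial_iA/(2H)$,
the result follows from~\eqref{eq:poincare}.
\end{proof}

\section{Discussion}
\label{sec:discussion}
The normalizations in~\cite{lm} are $n^{5/6}$ for the squared Hellinger loss and $\sqrt n$
for the loss itself. In the density model, Theorem~\ref{theo:convolution} shows that
neither can be increased, locally uniformly, by any estimator that keeps the rate
$n^{-1/3}$. For the squared loss this remains so if an arbitrary statistic is subtracted as
well. By Proposition~\ref{prop:grenander}, the Grenander estimator already has fluctuations
no larger than this order.

Theorems~\ref{theo:convolution} and~\ref{theo:lower} depend on $\lambda_0$ only through
$\tilde\mu/K$, when $r=Kn^{-1/3}$. The reason is that the partition used
in~\eqref{eq:submodel} has of the order of $\tilde\mu^3n^{1/3}/K$ cells, and each cell adds
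a variance of order $n^{-2}$ to the squared loss, whatever the height and the slope of the
density there. We have not optimized the absolute constant. In particular, we do not decide
whether the value $\tilde\sigma^2$ in~\eqref{eq:lm} can be lowered without raising
$\tilde\mu$.

Some uniformity in the lower bounds is necessary, since the constant estimator $\lambda_0$
has no loss at $\lambda_0$. If $\lambda_0$ satisfies the assumptions of~\cite{lm}, then so
does every density in $\cN$. The bounds on $\lambda$ and $\lambda'$ are uniform over $\cN$,
but the H\"older constant of $\lambda'$ is not. This is the natural setting for the
question, because over a fixed H\"older ball for $\lambda'$ the rate $n^{-1/3}$ is no
longer minimax.

The estimator~\eqref{eq:estimator} uses the bound $B$ and puts its surplus mass near zero.
Its purpose is to show that the exponent $3$ in Corollary~\ref{cor:tradeoff} is exact, with
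no logarithmic factor, even for densities with jumps and flat parts. For instance, if the
risk is allowed to be of order $n^{-1/4}$, then the smallest maximal standard deviation of
the loss is of order $n^{-5/8}$. We have not treated the Poisson, regression and censoring
models of~\cite{lm}.

\end{document}
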